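\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\begin{center}
{\LARGE\bfseries A Non-Gaussian Support Limit\\[2pt] for Random Matrix Games with Finite Mean\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Does the number of actions used in a large random zero-sum game fluctuate in the same way for every symmetric payoff law? On an $n\times n$ board with i.i.d.\ entries, it is known to be asymptotically normal with mean $n/2$ and variance $n/8$ for every symmetric law of finite positive variance, and also for the Cauchy law. We construct a symmetric law with a smooth positive density and finite absolute moments of every order below $8/7$ for which this fails. Along a subsequence of dimensions, the support size minus $n/2$, divided by $\sqrt n$, converges to half the minimum of two independent standard normals. No symmetric atomless law has a stochastically smaller limit. Along another subsequence the same law has the Gaussian limit. Thus finite variance cannot be weakened to finite mean in the support limit theorem. The change is caused by order $n\log n$ entries of size $n^{7/8+o(1)}$. Moment orders in $[8/7,2)$ are left open.
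\end{abstract}

\section{The game and two limits for its support}\label{sec:main}
In the simulations of Faris and Maier, an optimal strategy on a random $n\times n$ board used about $n/2$ actions. The standard deviation was near $0.35\sqrt n$ for Gaussian and uniform payoffs alike \cite{FM}. This count does not change when the payoffs are rescaled, so it has no evident reason to depend on their moments. Is symmetry of the payoff law all that is needed?

Jonasson obtained the leading term $n/2$ for Gaussian entries \cite{Jon}, and Cosson and Massouli\'e found the order of the Gaussian value \cite{CM}. Zhou proved a central limit theorem for the support size, with variance $n/8$, for every symmetric law of finite positive variance \cite[Theorem 1.1]{Zhou}. Two exact results suggest that the moment assumption could be dropped. Roberts's formula for Cauchy entries is a hypergeometric law with the same Gaussian limit \cite{Rob}. For skew-symmetric games, Brandl found the law of the support using only sign symmetry and nondegeneracy \cite{Bra}. We show that the assumption cannot be dropped, or even replaced by a finite mean. We know of no earlier symmetric i.i.d.\ example with a different limit.

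The row player maximizes $p^\top Aq$ and the column player minimizes it, over probability vectors $p,q$. The entries of $A$ are i.i.d., and all entry laws in this paper are atomless and symmetric about zero. Almost surely the value is nonzero, and the optimal strategies are unique and have equally many positive coordinates \cite[Sections 2.1 and 3.2]{Zhou}. On an $n\times n$ board, call this number $K_n$ and the value $V_n$. Let $Z_1,Z_2$ be independent standard normals.

\begin{theorem}[One law with two limits]\label{thm:main}
There is a symmetric entry law, with a strictly positive $C^\infty$ density and finite absolute moments of every order $0<\alpha<8/7$, such that along a subsequence of dimensions
\begin{equation}\label{eq:main}
 \frac{K_n-n/2}{\sqrt n}\Longrightarrow\frac{\min(Z_1,Z_2)}2,\qquad
 \frac{\E K_n-n/2}{\sqrt n}\to-\frac1{2\sqrt\pi},\qquad
 \frac{\Var K_n}n\to\frac14\Bigl(1-\frac1\pi\Bigr).
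\end{equation}
Along this subsequence $\log|V_n|/\log n\to-5/8$ in probability. Along a second subsequence, $(K_n-n/2)/\sqrt n\Rightarrow Z_1/\sqrt8$.
\end{theorem}

The first limit is extreme. By \eqref{eq:identity} below, every subsequential limit for a symmetric atomless law stochastically dominates it. The example also responds differently to extra actions. With $n+\beta_1\sqrt n$ rows and $n+\beta_2\sqrt n$ columns, its limit along the first subsequence is $\frac12\min(\beta_1+Z_1,\beta_2+Z_2)$. For finite variance the limit is $(\beta_1+\beta_2)/4+Z_1/\sqrt8$ \cite[Section 7.1]{Zhou}. In the example the support follows the shorter side of the board.

The law is assembled from layers of rare large payoffs. The main work is the analysis of one layer.

\begin{theorem}[One layer of rare payoffs]\label{thm:layer}
Fix $0<\delta\le1/100$ and a bounded symmetric variable $\xi'$. Put
\[
 \rho=\Bigl(\frac12+4\delta\Bigr)\frac{\log n}n,\qquad M=n^{7/8+5\delta}.
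\]
Let the entries of the $n\times n$ board be distributed as $\xi+\xi'+Ms$, with independent summands. Here $\xi$ is standard normal, and $s$ is zero with probability $1-\rho$ and otherwise uniform on $[-2,-1]\cup[1,2]$. Then \eqref{eq:main} holds along all $n$, and $\log|V_n|/\log n\to-5/8+\delta$ in probability.
\end{theorem}

Zhou's limit persists when the entry law varies and converges in $L^2$ \cite[Section 7.2]{Zhou}. Taking $\xi'=0$ and $\delta$ small shows that $L^2$ cannot be replaced there by $L^\alpha$ for any $\alpha<8/7$, even when the limiting law is Gaussian.

The limit \eqref{eq:main} appears when a fresh payoff against the winner's strategy is very rarely as small in modulus as the value (Section~\ref{sec:reduction}). In our model about $n^{3/4-2\delta}$ actions of each player are safe from a large loss. These actions play a nearly fair game among themselves, so the winner must obtain his margin by spreading weight over the other actions. Sections~\ref{sec:sparse} and~\ref{sec:cost} find the cost of this margin. Section~\ref{sec:shape} shows that the optimal strategy is then both widely spread and large in Euclidean norm, which makes a small fresh payoff unlikely. Section~\ref{sec:law} joins the layers.

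\section{From the support to a small-ball probability}\label{sec:reduction}

\subsection{Comparing the two scores}
Here the entry law may depend on $n$. On an $r\times c$ board with optimal strategies $p,q$, value $v$ and support size $K$, put $F=\Pp(a\cdot q\le v)$ and $G=\Pp(p\cdot b\ge v)$. The probabilities are over a fresh row $a$ and a fresh column $b$. We quote from \cite[Section 2.1]{Zhou} that $F,G>0$ almost surely, that $1/2$ lies between $F$ and $G$, and that
\begin{gather}
 \Pp_{r,c}\bigl(K=k,\ (F,G)\in d\theta\bigr)=\binom rk\binom ckF^{r-k}G^{c-k}\,\nu_k(d\theta),\label{eq:mark}\\
 \Pp(|1-K/r-F|\ge h)\le2e^{1/4-rh^2/16},\qquad
 \Pp(|1-K/c-G|\ge h)\le2e^{1/4-ch^2/16}\label{eq:pass}
\end{gather}
for $0<h\le1$. The measures $\nu_k$ do not depend on $r,c$. Define
\[
 U_1=\frac{K+nF-n}{\sqrt n},\qquad U_2=\frac{K+nG-n}{\sqrt n},\qquad \Theta=1-2\min(F,G)\ge0 .
\]
Then
\begin{equation}\label{eq:identity}
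 \frac{K-n/2}{\sqrt n}=\min(U_1,U_2)+\frac{\sqrt n}2\,\Theta .
\end{equation}
The next lemma is Zhou's score limit. We give a short proof to record that it allows arbitrary sequences of laws.

\begin{lemma}\label{lem:score}
If $r=n+\beta_1\sqrt n+o(\sqrt n)$ and $c=n+\beta_2\sqrt n+o(\sqrt n)$, then $U\Rightarrow\frac12(\beta_1+Z_1,\beta_2+Z_2)$. If $\sqrt n\,\Theta\to0$ in probability on the square, the same holds on these rectangles, and \eqref{eq:main} holds.
\end{lemma}
\begin{proof}
By \eqref{eq:pass}, $U$ is tight on each such sequence of boards. For bounded $U$ we have $F-G=O(n^{-1/2})$, hence $F,G=1/2+O(n^{-1/2})$ and $K=n/2+O(\sqrt n)$. For $i=O(\sqrt n)$, passing from $n+i-1$ rows to $n+i$ rows multiplies \eqref{eq:mark} by
\[
 \frac{(n+i)F}{n+i-K}=1+\frac{2U_1}{\sqrt n}-\frac in+O(1/n).
\]
So the rectangle has density $\exp(2\beta\cdot U-|\beta|^2/2+o(1))$ relative to the square, uniformly for bounded $U$. By tightness on the rectangle, this tilt of any subsequential limit on the square has mass one. Since $\beta$ is arbitrary, the limit on the square is $N(0,I_2/4)$. The density gives both assertions about rectangles. Finally \eqref{eq:identity} gives the limit law in \eqref{eq:main}. Its moments converge because \eqref{eq:pass} bounds the tails of $U$, and $(K-n/2)/\sqrt n$ lies between $U_1$ and $U_2$.
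\end{proof}

\subsection{Averaging signs}
The following device, which replaces inequalities by a random half of the corresponding equations, comes from the proof of \cite[Proposition 5.1]{Zhou}. A minimizer always means the minimizer of least Euclidean norm.

\begin{lemma}\label{lem:signs}
Let $\cK$ be a convex subset of a Euclidean space and let $f_1,\dots,f_n$ be linear forms. The two lists
\[
 \cK\cap\{\varepsilon_jf_j\ge0\text{ for all }j\}\quad(\varepsilon\in\{\pm1\}^n),\qquad
 \cK\cap\{f_j=0\text{ for }j\in J\}\quad(J\subseteq[n])
\]
contain equally many nonempty sets. If $\cK$ is closed, a finite coercive convex function has the same minimizers on the two lists, counted with multiplicity.
\end{lemma}
\begin{proof}
Write $\chi$ for the indicator of nonemptiness. Convexity gives
\[
\chi(\cK\cap\{f\ge0\})+\chi(\cK\cap\{f\le0\})=\chi(\cK)+\chi(\cK\cap\{f=0\}).
\]
Apply this to each form in turn. For the second assertion, order points by their objective value and then by their norm. The points of $\cK$ strictly preceding $w\in\cK$ form a convex set, which stays convex when $w$ is added. The difference between the counts for these two sets is the multiplicity of $w$ as a minimizer.
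\end{proof}

Until Section~\ref{sec:law} the entries are those of Theorem~\ref{thm:layer}. A matrix of such entries is written $B=\Xi+MS$, with columns $b_j$. We call $\Xi$ the noise and the nonzero entries of $S$ spikes. A column is \emph{light} if it has no spike and \emph{heavy} otherwise. The two sets of columns are $L$ and $H$. Put
\[
 N=ne^{-\rho n/2}=n^{3/4-2\delta},\qquad \Delta=N^2/n=n^{1/2-4\delta}.
\]
We write $|u|$ for the Euclidean norm and $[u]_\epsilon$ for the $\lceil(1-\epsilon)n/2\rceil$th largest modulus of a coordinate of $u$. The abbreviation whp means with probability $1-o(1)$. We write $X\lesssim X'$ if $X\le n^\eta X'$ whp for every fixed $\eta>0$, and $X\approx X'$ if also $X'\lesssim X$. An assertion holds \emph{on an event} if its failure and that event occur together with probability $o(1)$. Constants may depend on $\delta$ and $\xi'$.

\begin{proposition}\label{prop:key}
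Let $B$ be $m\times n$ with $m=n/2+O(\sqrt n)$. On the event that the program
\begin{equation}\label{eq:LP}
 T=\min\{\|u\|_1:\ u\in\R^m,\ b_j\cdot u\ge1\text{ for all }j\}
\end{equation}
is feasible, its value and minimizer $y$ satisfy
\[
 T\approx n^{5/8-\delta},\qquad \Pp_b(|b\cdot y|<1)\lesssim n^{-1/2-\delta/4},
\]
where $\Pp_b$ is over a fresh column $b$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
On the square board $A$, minimize $\|u\|_1$ subject to $A^\top u\ge\one$ and $u\ge0$. This is feasible exactly when $V_n>0$. The minimizer is then $p/V_n$, and $\Theta=\Pp_b(|b\cdot p/V_n|<1)$. Apply Lemma~\ref{lem:signs} to the coordinate forms. Row sign changes preserve the law of $A$. Hence $p/V_n$ has the law of the coordinatewise modulus of the minimizer of \eqref{eq:LP} on a uniformly random set of rows, with $V_n<0$ corresponding to infeasibility. Proposition~\ref{prop:key} now gives $\sqrt n\,\Theta\to0$ and $V_n\approx n^{-5/8+\delta}$ on $\{V_n>0\}$. Replacing $A$ by $-A^\top$ covers $V_n<0$. Lemma~\ref{lem:score} finishes the proof.
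\end{proof}

We use three standard estimates. A noise matrix with sides at most $n$ has norm $O(\sqrt n)$ whp. A centered Gaussian vector satisfies $|u|^2\approx\E|u|^2$. For a noise vector $b$ of coordinate variance $\sigma^2$ and an independent matrix $A$, the Hanson--Wright inequality \cite{RV} gives
\begin{equation}\label{eq:HW}
 |b^\top Ab-\sigma^2\tr A|\le\|A\|_{\rm HS}\log^2n
 \quad\text{with probability }1-O(n^{-10}).
\end{equation}
From now on $m=n/2+O(\sqrt n)$.

\section{Null vectors of the heavy columns}\label{sec:sparse}

\subsection{Spreading outside an exceptional set}
Let $S$ be an $r\times c$ matrix of independent copies of $s$. Join a row to a column when their entry is a spike. Put $d=\rho n/2$ and $d_0=d/\log d$. Call a row \emph{thin} if it has fewer than $d_0$ neighbors, and \emph{thick} otherwise. Let $\cZ_0$ be the set of zero rows. The exceptional set $\cZ$ consists of $\cZ_0$ and the thin rows that share a column with another thin row.

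\begin{lemma}\label{lem:spread}
Suppose $c=n/2+o(n)$ and $c-o(n)\le r\le n$. Then $|\cZ|\lesssim N$ and $|\cZ\setminus\cZ_0|\lesssim\Delta$. For fixed $0<\epsilon<1$, simultaneously for all $u\in\R^r$,
\[
 |u_{\cZ^c}|\lesssim\sqrt n\,[u]_\epsilon+|S^\top u| .
\]
\end{lemma}

The second step of the proof adapts the observation of Guruswami, Manohar and Mosheiff that expansion controls $\ell^p$ norms for $p<2$ \cite{GMM}. The third is a net argument of the kind used for sparse invertibility \cite{BR}.

\begin{proof}
\emph{The graph.} A row is thin with probability at most $e^{-d+o(d)}=n^{-1/4-2\delta+o(1)}$, even when a bounded number of its entries are ignored. First moments give $|\cZ|\lesssim N$ and $|\cZ\setminus\cZ_0|\lesssim n^3\rho^2n^{-1/2-4\delta}\lesssim\Delta$. Whp all degrees are at most $Cd$. Whp no two rows share three columns, and no row is joined through five distinct columns to five distinct other thin rows. Indeed, the expected counts are at most $n^5\rho^6$ and $n(n^2\rho^2n^{-1/4})^5$. Thus at most eight columns of a thick row meet a thin row.

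Put $s_0=\lfloor n/d^4\rfloor$. Whp every set $I$ of $s\le s_0$ rows satisfies
\begin{equation}\label{eq:excess}
 \sum_j(\deg_Ij-1)_+\le4s .
\end{equation}
To see this take $z=1/(cs\rho^2)$, so that $z\ge1$ and $zs\rho\le1$. Then $\E z^{(\deg_Ij-1)_+}\le1+z(s\rho)^2$, and a given $I$ fails with probability at most $e^sz^{-4s}$. The union over sets of size $s$ has probability at most $(C(s/n)^3d^8)^s\le(Cd^{-4})^s$, whose sum tends to zero.

\emph{Spreading to $s_0$ coordinates.} Put $e=S^\top u$ and order the thick rows by decreasing $|u_i|$. Let $I$ be the first $s_0$ of them and $t=\min_I|u_i|$. Consider the nonzero columns that meet no thin row. The \emph{leader} of such a column is its first neighbor. Fix $1<p<2$. If $i$ leads $j$, then
\[
 |u_i|^p\le Cd^{p-1}\Bigl(|e_j|^p+\sum_{i'\sim j,\ i'\ne i}|u_{i'}|^p\Bigr).
\]
Let $f_i$ count the columns under consideration that meet $i$ and have another leader. By \eqref{eq:excess} for initial segments of $I$, and summation by parts, $\sum_If_i|u_i|^p\le4\|u_I\|_p^p$. Row $i$ leads at least $d_0-8-f_i$ columns. Summing over columns gives
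\[
 (d_0-12)\|u_I\|_p^p\le Cd^{p-1}\bigl(\|e\|_p^p+4\|u_I\|_p^p+Cdnt^p\bigr).
\]
Since $d^{p-1}=o(d_0)$, the middle term is absorbed. The Euclidean norm of $u$ on the thick rows is at most its $\ell^p$ norm, hence at most $Cd\,n^{1/p-1/2}(|e|+\sqrt n\,t)$. A thin row outside $\cZ$ has a column whose other neighbors are all thick. These columns are distinct, so including the thin rows outside $\cZ$ costs only another factor $Cd$. Since $p<2$ is arbitrary, uniformly in $u$,
\begin{equation}\label{eq:expand}
 |u_{\cZ^c}|\lesssim|e|+\sqrt n\,t .
\end{equation}

\emph{Spreading further.} As $[u]_\epsilon$ increases with $\epsilon$, it suffices to prove the lemma with the factor $n^\epsilon$ for every $\epsilon\le1/10$. Put $\eta=\epsilon^2/20$ and normalize $|u_{\cZ^c}|=\sqrt n$. We may assume $|e|\le n^{1/2-\epsilon}$, so $t\ge n^{-\eta}$ by \eqref{eq:expand}. Set the coordinates in $\cZ$ to zero. Now $|u|=\sqrt n$, and $|(S^\top u)_j|\le n^{-\epsilon/2}$ outside at most $2n^{1-\epsilon}$ columns. Write $u^*_s$ for the $s$th largest modulus, omitting integer parts.

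Suppose such a vector has $u^*_s\ge\tau$ and $u^*_{s'}<\zeta=\tau/\Lambda$, where $s'\ge s\ge s_0$, $\Lambda\ge2$ and $n^{-\epsilon/2}\le\zeta\le1$. Round it toward zero to $w\in\zeta\mathbb Z^r$. Choosing the support and counting lattice points in a ball gives at most $(d^7/\zeta)^{s'}$ possibilities for $w$. Each has $s$ coordinates of modulus at least $\tau/2$. Conditioning on whether column $j$ has a spike on these coordinates gives
\[
\Pp(|(S^\top w)_j|\le Cd\zeta)\le e^{-\rho s}+C'd/\Lambda .
\]
The rounded vector satisfies this bound on all but $2n^{1-\epsilon}$ columns. So the probability that such a $u$ exists, with degrees at most $Cd$, is bounded by
\begin{equation}\label{eq:net}
 \exp(n^{1-\epsilon/2})\,(d^7/\zeta)^{s'}\,(e^{-\rho s}+C'd/\Lambda)^{(1-o(1))n/2}.
\end{equation}

First take $s'=2s$ and $\Lambda=d^6e^{\rho s}$, starting from $s_0$ and stopping when $s\ge\eta n$. There are $O(\log d)$ steps. The product of the factors $\Lambda$ is at most $d^{O(\log d)}e^{2\eta\rho n}\le n^{2\eta}$, so $\zeta\ge n^{-3\eta}$ throughout. At each step \eqref{eq:net} is at most $\exp(n^{1-\epsilon/2}+ds/6-ds/3)$. Hence whp $u^*_{\eta n}\ge n^{-3\eta}$ for every such $u$.

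Next take $s=\eta n$, $s'=n/20$ and $\Lambda=n^\eta$. The logarithm of \eqref{eq:net} is at most $(\eta/5-\eta/4+o(1))n\log n$. Hence $u^*_{n/20}\ge n^{-4\eta}$. Finally take $s=n/20$, $s'=(1-\epsilon)n/2$ and $\Lambda=n^{\epsilon/4}$. Here $e^{-\rho s}\le n^{-1/40}\le1/\Lambda$, and the logarithm is at most $\frac12(4\eta-\epsilon^2/4+o(1))n\log n$, which tends to $-\infty$. Thus $[u]_\epsilon\ge n^{-\epsilon/2}$, as required.
\end{proof}

\subsection{Counting the spread directions}\label{sec:kernel}
In this subsection and Section~\ref{sec:weights}, $B$ is $m\times l$ with $k=m-l=n^{1/2+o(1)}$. Both $|L|$ and $|\cZ_0|$ equal $N/2+O(n^{3/8})$ whp. Define
\[
 E=\{u\in\R^m:b_j\cdot u=0\text{ for }j\in H\},\qquad \dim E=k+|L|.
\]
Let $\Pi$ be the orthogonal projection on $E$. For $u\in E$ we have $|S^\top u|\le\|\Xi\||u|/M$. Lemma~\ref{lem:spread} therefore gives, simultaneously for $u\in E$,
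\begin{equation}\label{eq:spreadE}
 |u_{\cZ^c}|\lesssim\sqrt n\,[u]_\epsilon+n^{-3/8}|u| .
\end{equation}

\begin{lemma}\label{lem:fresh}
Let $\Omega$ be a random positive semidefinite matrix with range in $E$, and put $\tau=\sum_{i\notin\cZ}\Omega_{ii}$. If $\tr\Omega\lesssim\sqrt n\,\tau$, then a column $b$ independent of $(B,\Omega)$ satisfies $b^\top\Omega b\gtrsim M^2\tau/n$.
\end{lemma}
\begin{proof}
Sample $u\sim N(0,\Omega)$. By \eqref{eq:spreadE}, $[u]_{1/2}\gtrsim\sqrt{\tau/n}$. Whp $b$ has a spike on one of the $n/4$ largest coordinates of $u$. Spikes have bounded density, so $|b\cdot u|\gtrsim M\sqrt{\tau/n}$. Given $b$ and $\Omega$, the variance of $b\cdot u$ is $b^\top\Omega b$, so $|b\cdot u|^2\lesssim b^\top\Omega b$.
\end{proof}

Let $Q_0$ be the symmetric operator on $E$ with $\langle u,Q_0u\rangle=|u_{\cZ^c}|^2$. The next lemma says that it is nearly a projection of rank $k$. Thus $E$ has about $k$ spread directions, and its other directions lie almost within $\cZ$.

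\begin{lemma}\label{lem:trace}
We have $|\tr Q_0-k|+\tr Q_0(1-Q_0)\lesssim\Delta$.
\end{lemma}
\begin{proof}
Put $\ell=\sum_{i\in\cZ}(1-\Pi_{ii})$. Then $\tr Q_0=k+|L|-|\cZ|+\ell$, and
\[
 \tr Q_0(1-Q_0)=\sum_{i\in\cZ,\ i'\notin\cZ}\Pi_{ii'}^2\le\ell .
\]
It suffices to prove $\ell\lesssim\Delta$. Let $\cZ'$ be the exceptional set of $S^\top$. Restrict $B$ to the columns outside $\cZ'$, all of which are heavy. Split it into a block $X$ on the rows $\cZ_0$ and a block $A$ on the other rows. Whp $A$ has full column rank. Put $W=(A^\top A)^{-1}$. The projection onto the span of these columns has $\cZ_0$ block $X(A^\top A+X^\top X)^{-1}X^\top$. Hence
\[
 \ell\le|\cZ\setminus\cZ_0|+|\cZ'\setminus L|+\tr XWX^\top\lesssim\Delta+N\tr W,
\]
because, given $S$, the block $X$ is noise independent of $A$.

As in the negative second moment identity \cite{TV}, $W_{jj}^{-1/2}$ is the distance from column $j$ of $A$ to the span of the others. Delete column $j$ of $B$. For the smaller matrix, let $\Omega_j$ project onto the vectors of its space $E$ that vanish on its exceptional set. This projection has rank at least $k/2$ whp. Its range vanishes on $\cZ_0$ and is orthogonal to the other columns of $A$. Lemma~\ref{lem:fresh} gives $W_{jj}\le|\Omega_jb_j|^{-2}\lesssim\sqrt n/M^2$ on $\{j\notin\cZ'\}$. By Markov's inequality this bound holds for all but $o(n)$ columns.

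Sample $w\sim N(0,W)$ and extend it by zero on $\cZ'$. Then $[w]_{1/2}\lesssim n^{1/4}/M$. Also $M|Sw|\le|Aw|+\|\Xi\||w|\lesssim\sqrt n(1+|w|)$, since $\E|Aw|^2\le n$. Lemma~\ref{lem:spread} for $S^\top$ gives $|w|\lesssim n^{3/4}/M+n^{-3/8}|w|$. Therefore $\tr W\approx|w|^2\lesssim n^{3/2}/M^2$, and $N\tr W\lesssim n^{1/2-12\delta}\le\Delta$.
\end{proof}

\section{What does a margin cost?}\label{sec:cost}

\subsection{Imposing the light equations}\label{sec:weights}
We measure vectors of $E$ in a norm that penalizes the spread directions. There are two choices of an operator $Q$ and a weight $\omega$:
\[
 \text{(I)}\quad Q=Q_0,\ \ \omega=n^{-1/8-\delta};\qquad\qquad
 \text{(II)}\quad Q=\one_{[1/2,1]}(Q_0),\ \ \omega=n^{-1/8-2\delta}.
\]
In both cases Lemma~\ref{lem:trace} gives $|\tr Q-k|\lesssim\Delta$ and $\tr Q(1-Q)\lesssim N\omega^2$. On $E$ define
\[
 \Sigma=(1+\omega^{-2}Q)^{-1},\qquad a_j=\Sigma^{1/2}\Pi b_j,\qquad
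 P=\kappa^2\Bigl(\kappa^2+\sum_{j\in L}a_ja_j^\top\Bigr)^{-1}.
\]
For $\kappa=0$, $P$ is the projection on the orthogonal complement of these $a_j$. Define $P_j$ by omitting $a_j$, and put $D_j=\kappa^2+a_j^\top P_ja_j$. Note that $E$ and $\Sigma$ depend only on the heavy columns. Put $\kappa_0=\omega n^{1/4}$.

\begin{lemma}\label{lem:weights}
For deterministic $0\le\kappa\le n^{1/8-\delta}$, uniformly in $j\in L$,
\[
 D_j\approx\tr\Sigma P\approx\sqrt N(\kappa+\kappa_0).
\]
\end{lemma}
\begin{proof}
Write $x=\tr\Sigma P$, $D=\kappa^2+x$ and $x_*=\sqrt N(\kappa+\kappa_0)$. Then $n^{1/2-3\delta}\le x_*\le2n^{1/2-2\delta}$. The Sherman--Morrison formula gives
\[
 1-P=\sum_{j\in L}\frac{P_ja_ja_j^\top}{D_j},\qquad \tr P=k+\sum_{j\in L}\frac{\kappa^2}{D_j}.
\]
In particular $x\ge\omega^2k/2\ge n^{1/5}$. Let $A$ be a function of $Q$ with $0\le A\le1$, and put $t=\tr A\Sigma P$. The operator $P_j-P$ is positive with trace at most one, and $\|\Sigma^{1/2}AP_j\Sigma^{1/2}\|_{\rm HS}^2\le\tr A\Sigma P_j$. By \eqref{eq:HW}, whp for all $j\in L$,
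\[
 a_j^\top AP_ja_j=\sigma^2t+O(\sqrt{t+1}\,\log^2n).
\]
The case $A=1$ shows that all $D_j$ are within a constant factor of $D$. Summing over $j$ then gives
\begin{equation}\label{eq:balance}
 \frac DN\tr A(1-P)+1\approx\tr A\Sigma P+1 .
\end{equation}
Take $A=Q$, for which $A\Sigma=\omega^2(1-\Sigma)$. Then take $A=(1-Q)(\omega^2+Q)$, for which $A\Sigma=\omega^2(1-Q)$ and $\tr A\lesssim N\omega^2$. With $z=\tr(1-Q)P$, the two results are
\begin{equation}\label{eq:two}
 \frac DN\tr Q(1-P)+1\approx\omega^2(\tr P-x)+1,\qquad z\lesssim D+\omega^{-2}.
\end{equation}
We also have the exact relation
\begin{equation}\label{eq:z}
 z=k-\tr Q+\sum_{j\in L}\frac{\kappa^2}{D_j}+\tr Q(1-P).
\end{equation}

On the event $D\ge x_*$ the sum in \eqref{eq:z} is $O(x_*)$, so $\tr P\le2k$. Then \eqref{eq:two} gives $\tr Q(1-P)\lesssim N\kappa_0^2/x_*\le x_*$, and $z\lesssim x_*$. Since $\Sigma\le1-Q+\omega^2$, we get $x\le z+2\omega^2k\lesssim x_*$. This upper bound is immediate when $D<x_*$.

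Consequently $\tr P-x\ge k/2$ whp, and \eqref{eq:two} gives $\tr Q(1-P)\gtrsim N\kappa_0^2/D$. Insert this in \eqref{eq:z} and use $\omega^{-2}\le\Delta$ to obtain $x_*^2/D\lesssim z+\Delta\lesssim D+\Delta$. As $\Delta\le n^{-\delta}x_*$, this forces $D\gtrsim x_*$. Finally $\kappa^2\le n^{1/4}$ is negligible in $D$.
\end{proof}

\subsection{Constructing two test vectors}
From here on $B$ is the $m\times n$ matrix of Proposition~\ref{prop:key}, so $|L|=(1+o(1))N$ whp. Fix $0<\epsilon\le\delta/100$. Given $B$, choose uniformly random sets $R\subseteq[n]$ and $R'\subseteq L$ with
\[
 |R|=\lfloor\sqrt n/\log^2n\rfloor,\qquad |R'|=\lfloor n^{1/2-2\delta-\epsilon}\rfloor .
\]

\begin{proposition}\label{prop:tests}
On the event that the cone $\{u:B^\top u\ge0\}$ is nonzero, it contains vectors $z,z'$ such that
\begin{gather}
 \|z\|_1\le n^{1+\epsilon}/M,\qquad 0\le b_j\cdot z\le1\ \ (j\in R),\qquad \sum_{j\in R}b_j\cdot z\ge0.9|R|,\label{eq:z1}\\
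 \|z'\|_1\le\sqrt N,\qquad b_j\cdot z'=1\ \ (j\in R').\label{eq:z2}
\end{gather}
Moreover $\|z'\|_1\le n^{3/8+\epsilon}|z'|$.
\end{proposition}
\begin{proof}
Each display defines a convex set that excludes zero. By Lemma~\ref{lem:signs}, the probability that it meets the cone equals the probability that it contains a solution of $b_j\cdot u=0$ for a uniformly random set of the unsampled columns. For \eqref{eq:z1} let this set be $J\subseteq[n]\setminus R$. For \eqref{eq:z2} let it be $J\setminus R'$, with $J$ uniform among subsets of $[n]$.

By Wendel's theorem \cite{Wen}, the cone is nonzero with probability $\Pp(\operatorname{Bin}(n-1,1/2)\le m-1)$. In both cases this differs by $o(1)$ from the probability that
\[
\sqrt n/\log n\le k:=m-|J|\le\sqrt n\log n .
\]
Meeting either convex set forces the cone to be nonzero. It is therefore enough to solve the equations whp for such $k$.

Use choice (I) with $\kappa=0$ for the submatrix on the columns $J$. Since $\omega\sqrt n=\sqrt N$, all $u\in E$ satisfy
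\begin{equation}\label{eq:l1}
 \|u\|_1\le\sqrt{|\cZ|}\,|u|+\sqrt n\,|u_{\cZ^c}|\lesssim\sqrt N\,|\Sigma^{-1/2}u| .
\end{equation}
Let $I$ be $R$ or $R'$, and define $a_j=\Sigma^{1/2}\Pi b_j$ also for $j\in I$. For $j\in I$ let $P_j'$ be the projection in $E$ onto the orthogonal complement of the $a_i$ with $i\in(L\cap J)\cup I$, $i\ne j$. The vector
\[
 u_j=\Sigma^{1/2}P_j'a_j/|P_j'a_j|^2
\]
has $b_j\cdot u_j=1$, and $b_i\cdot u_j=0$ for all other $i\in J\cup I$. Changing the sign of $b_j$ reverses $u_j$ and fixes the other $u_i$. Averaging over these signs and using \eqref{eq:l1}, for any $I'\subseteq I$ determined by the numbers $|P_j'a_j|$ we obtain
\begin{equation}\label{eq:sum}
 \Bigl\|\sum_{j\in I'}u_j\Bigr\|_1^2\lesssim N\sum_{j\in I'}|P_j'a_j|^{-2}.
\end{equation}
Also $\tr AP_j'\ge\tr AP-|I|$ for $0\le A\le1$, and $\tr\Sigma P\approx n^{1/2-2\delta}$ by Lemma~\ref{lem:weights}.

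Take $I=R$. Then $\tr(1-\Sigma)P_j'\ge k/2$ whp. The matrix $\Omega=\Sigma^{1/2}P_j'\Sigma^{1/2}$ is independent of $b_j$. Its trace is at most $k$, and its trace outside $\cZ$ is $\tr Q\Sigma P_j'\ge\omega^2k/2$. Lemma~\ref{lem:fresh} gives $|P_j'a_j|^2\gtrsim M^2\omega^2/\sqrt n$. Let $I'$ consist of the $j$ with $|P_j'a_j|^2\ge M^2\omega^2n^{-1/2-\epsilon}$. Whp $|I'|\ge0.9|R|$, and \eqref{eq:sum} gives \eqref{eq:z1}.

Take $I=I'=R'$. Then $\tr\Sigma P_j'\gtrsim n^{1/2-2\delta}$. Given $L,R',J$, the column $b_j$ is noise independent of $P_j'$ and $\Sigma$. So \eqref{eq:HW} gives $|P_j'a_j|^2\gtrsim n^{1/2-2\delta}$ for all $j\in R'$, and \eqref{eq:sum} gives \eqref{eq:z2}.

For the last assertion, the solutions of the equations on $J\setminus R'$ form a space of dimension $\lesssim\sqrt n$, with no restriction on $k$. The projection of $\sum_{R'}b_j$ on this space has norm $\lesssim|R'|^{1/2}n^{1/4}$. Thus every solution with $b_j\cdot u=1$ on $R'$ has $|u|\gtrsim n^{-\delta-\epsilon/2}$. By Lemma~\ref{lem:signs}, whp the cone misses the convex set $\{|u|\le n^{-\delta-\epsilon},\ b_j\cdot u=1\text{ on }R'\}$. Hence $|z'|\ge n^{-\delta-\epsilon}$.
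\end{proof}

\subsection{Forcing weight into the spread directions}
Let $\mathcal C=\{u:b_j\cdot u\ge0\text{ for }j\in H\}$ and
\[
 \mathcal F(\mu)=\{u\in\mathcal C:b_j\cdot u\ge\mu\text{ for }j\in L\}.
\]
Let $y_*$ minimize $\|u\|_1$ over $\mathcal F(1)$. This relaxes \eqref{eq:LP}, so $\|y_*\|_1\le T$. Its heavy constraints are homogeneous, which allows us to average their signs.

\begin{proposition}\label{prop:relaxed}
On the event that $y_*$ exists and $|y_*|\le n^{1/4+\delta/2}$, we have $[y_*]_\epsilon\gtrsim n^{-3/8-\delta}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:signs}, the law of $y_*$ is unchanged if we replace the heavy inequalities by equations on a uniformly random subset of $H$. We prove the assertion for every feasible point of this new system. Discard the last $\lceil\sqrt n\log n\rceil$ columns, which only enlarges the feasible set. Let $J$ be a uniformly random subset of those remaining, with equations on $J\cap H$. Whp $m-|J|=n^{1/2+o(1)}$. Use choice (II) for the submatrix on $J$. Then $E$ and $\Sigma$ do not depend on $J\cap L$ or on the light entries.

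Fix $0<\eta\le\delta$ and put $\kappa=n^\eta\kappa_0$. Let $h$ be an independent standard Gaussian vector indexed by all remaining light columns. Minimize
\[
 \tfrac12|\nu|^2+\tfrac1{2\kappa^2}\Bigl|\sum_j\nu_ja_j\Bigr|^2-h\cdot\nu
\]
over $\nu\ge0$. The pairs $(h_j,a_j)$ are conditionally independent and symmetric. By Lemma~\ref{lem:signs}, the joint law of $\|\nu\|_1$ and $|\sum\nu_ja_j|$ is the same as for the unconstrained minimizer supported on $J\cap L$. That minimizer is $\nu=W_\kappa h$, where $W_\kappa=\kappa^2(\kappa^2+(a_i\cdot a_j)_{i,j\in J\cap L})^{-1}$.

Schur's formula gives $(W_\kappa)_{jj}=\kappa^2/D_j$. By Lemma~\ref{lem:weights} these entries are $\approx\kappa/\sqrt N$, so $\tr W_\kappa\approx\sqrt N\kappa$. The same holds at $\kappa_0$. Comparing eigenvalues gives $W_{\kappa_0}\le4W_\kappa^2+2n^{-2\eta}W_\kappa$, so $\tr W_\kappa^2\gtrsim\sqrt N\kappa_0$. Therefore
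\[
 |\nu|^2\gtrsim\sqrt N\kappa_0,\qquad \|\nu\|_\infty^2\lesssim\kappa/\sqrt N,\qquad
 \Bigl|\sum_j\nu_ja_j\Bigr|^2\lesssim\kappa^2\tr W_\kappa\lesssim\sqrt N\kappa^3 .
\]
Using $\|\nu\|_1\ge|\nu|^2/\|\nu\|_\infty$, we get $\|\nu\|_1/|\sum\nu_ja_j|\gtrsim\sqrt N\kappa_0/\kappa^2=n^{1/4+\delta-2\eta}$. The same bound holds for the nonnegative minimizer.

A feasible $u$ lies in $E$ and has $a_j\cdot\Sigma^{-1/2}u\ge1$ for each remaining light column. Sum these inequalities with the nonnegative weights $\nu_j$. Since $\eta$ is arbitrary and $Q\le2Q_0$,
\[
 |u|^2+2\omega^{-2}|u_{\cZ^c}|^2\ge|\Sigma^{-1/2}u|^2\gtrsim n^{1/2+2\delta}.
\]
If $|u|\le n^{1/4+\delta/2}$, this forces $|u_{\cZ^c}|\gtrsim n^{1/8-\delta}$. Now apply \eqref{eq:spreadE}.
\end{proof}

\section{The shape of the winning strategy}\label{sec:shape}
All assertions in this section are made on the event that \eqref{eq:LP} is feasible. Linear programming duality gives $\lambda\ge0$ with $\|B\lambda\|_\infty\le1$ and $\|\lambda\|_1=T$. In particular
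\begin{equation}\label{eq:dual}
 \sum_j\lambda_j\,b_j\cdot u\le\|u\|_1\qquad(u\in\R^m).
\end{equation}

\subsection{The loser plays light columns}
\begin{lemma}\label{lem:dual}
We have
\[
 T\approx\|y_*\|_1\approx n^{5/8-\delta},\quad
 |y|+|y_*|+|\lambda|\lesssim n^{1/4},\quad
 [y_*]_\epsilon\gtrsim n^{-3/8-\delta},\quad
 \|\lambda_H\|_1\lesssim n^{-4\delta}T .
\]
\end{lemma}
\begin{proof}
For $N'\ge N/3$ independent noise vectors $x_i$ of length at most $n$, simultaneously for all $u$,
\[
 |u|\lesssim\frac1{N'}\sum_i(x_i\cdot u)_++\frac{\|u\|_1}{\sqrt N}.
\]
Indeed, $\E(x_i\cdot u)_+\ge|u|/\sqrt{2\pi}$ by Jensen's inequality. Symmetrization and contraction bound the expected supremum of the deviation on the $\ell^1$ unit ball by $C\sqrt{\log n/N}$. Apply this to the negatives of the light columns. Apply it also to the noise in the rows with no negative spike. There are $(1/2+o(1))N$ such rows, and $(\Xi\lambda)_i\le1$ on each. We obtain
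\begin{equation}\label{eq:norms}
 |y|+|y_*|+|\lambda|\lesssim1+T/\sqrt N .
\end{equation}

Whp at least $0.2|R|$ indices of $R$ have $\lambda_j\ge[\lambda]_{1/2}$. Testing \eqref{eq:dual} with $z$ gives $0.1|R|[\lambda]_{1/2}\le\|z\|_1$. As $\epsilon$ is arbitrary, $[\lambda]_{1/2}\lesssim\sqrt n/M$. Also $M|S\lambda|\lesssim\sqrt n(1+|\lambda|)$. Apply Lemma~\ref{lem:spread} to $S^\top$, with exceptional set $\cZ'$:
\begin{align}
 \|\lambda_H\|_1&\le\sqrt n\,|\lambda_{(\cZ')^c}|+|\cZ'\setminus L|^{1/2}|\lambda|\notag\\
 &\lesssim n^{3/2}/M+(n/M+\sqrt\Delta)|\lambda|\lesssim n^{5/8-5\delta}+n^{-1/8+\delta}T .\label{eq:heavy}
\end{align}
Testing with $z'$ gives $\sum_{R'}\lambda_j\le\sqrt N$. Given $B$, this sum has mean $|R'|\|\lambda_L\|_1/|L|$ and variance at most $|R'||\lambda|^2/|L|$. Chebyshev's inequality yields
\[
 \|\lambda_L\|_1\lesssim n^{5/8-\delta+\epsilon}+n^{1/8+\epsilon/2}|\lambda| .
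\]
Add \eqref{eq:heavy} and use \eqref{eq:norms} to absorb the terms containing $T$. This gives $T\lesssim n^{5/8-\delta}$, and then \eqref{eq:norms} gives the three Euclidean bounds. Proposition~\ref{prop:relaxed} now applies. It gives the bound on $[y_*]_\epsilon$, hence $T\ge\|y_*\|_1\gtrsim n^{5/8-\delta}$. The last assertion follows from \eqref{eq:heavy}.
\end{proof}

\subsection{Two feasible directions leave room for improvement}
The next lemma turns slack in the triangle inequality into extra margin. It uses Gordon's comparison \cite{Gor}, which was applied to random games in \cite{CM,Zhou}. Put $r_0=n^{1/4+\delta}$.

\begin{lemma}\label{lem:gain}
There is a constant $c>0$ with the following property. Let $\cK,\cK'$ be deterministic compact subsets of the ball of radius $r_0$, with $|u|+|u'|-|u+u'|\ge\gamma>0$ for all $u\in\cK$, $u'\in\cK'$. The sets and $\gamma$ may depend on $n$. Let $\mu'\in\{0,1\}$. Whp all $u\in\cK\cap\mathcal F(1)$ and $u'\in\cK'\cap\mathcal F(\mu')$ satisfy
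\[
 \|u\|_1+\|u'\|_1\ge(1+\mu'+c\gamma-n^{-3.9\delta})\,T .
\]
\end{lemma}
\begin{proof}
Let $\Gamma$ have rows $b_j^\top$, $j\in L$. It is the sum of a standard Gaussian matrix and a matrix $\Gamma'$ of copies of $\xi'$. Take independent standard Gaussian vectors $g\in\R^m$ and $h\in\R^L$, and put
\[
 \Psi(u,r,\mu)=g\cdot u-\max_{q\ge0,\ |q|=1}q\cdot(rh+\mu\one-\Gamma'u).
\]
This function is positively homogeneous, superadditive, and decreasing in $\mu$. For a nonempty compact set $\mathcal X\subseteq\mathcal C$ and a continuous function $\mu$ on it, define
\[
 \Phi=\min_{u\in\mathcal X}|(\mu(u)\one-\Gamma u)_+|,\qquad
 \phi=\min_{u\in\mathcal X}\bigl(-\Psi(u,|u|,\mu(u))\bigr)_+ .
\]
Condition on $L$, the heavy columns and $\Gamma'$, on which $\mathcal X$ and $\mu$ may depend. Write the norm in $\Phi$ as a maximum over $q\ge0$, $|q|\le1$. The Gaussian min--max theorem and its convex converse \cite[Theorem II.1 and (21)]{TOH} then state that, for every $t$,
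\begin{equation}\label{eq:gordon}
 \Pp(\Phi<t)\le2\Pp(\phi\le t),\qquad
 \Pp(\Phi>t)\le2\Pp(\phi\ge t)\ \text{ if $\mathcal X$ and $\mu$ are convex}.
\end{equation}

\emph{An auxiliary direction.} We claim that, for some constant $c_0>0$, whp there is a nonzero $w\in\mathcal C$ with $|w|\le1$ and $\Psi(w,0,c_0)\ge0$. Split $L$ into a fixed number $\ell$ of nearly equal groups $L_i$. Consider the forms given by the heavy columns and by the rows of $\Gamma'$ outside $L_i$. A random half of them has a kernel of dimension at least $(1-o(1))N/(2\ell)$ whp. By Lemma~\ref{lem:signs}, whp there is $w_i$ on which all these forms are nonnegative, with $|w_i|\le1$ and $g\cdot w_i\ge\sqrt{N/(3\ell)}$. Choose it without using the rows in $L_i$. Then $|\Gamma'_{L_i}w_i|^2\le CN/\ell$ whp, with $C$ independent of $\ell$. The average $w=\ell^{-1}\sum w_i$ satisfies
\[
 g\cdot w\ge\sqrt{N/(3\ell)},\qquad |(-\Gamma'w)_+|\le\sqrt{CN}/\ell .
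\]
Taking $\ell$ large and then $c_0$ small proves the claim.

\emph{Passing to the auxiliary problem.} Put $t_0=r_0\log n$. On subsets of the ball of radius $r_0$, the variable $\phi$ is $\sqrt2r_0$-Lipschitz in $(g,h)$. So it is within $t_0$ of its conditional mean whp. Let $t$ be the least integer for which $\cK\cap\mathcal C\cap\{\|u\|_1\le t\}$ is nonempty and has conditional mean $\E\phi\le2t_0$, with $\mu=1$. The first inequality in \eqref{eq:gordon} shows that whp every $u\in\cK\cap\mathcal F(1)$ has $\|u\|_1>t-1$. If no such integer exists, it shows that $\cK\cap\mathcal F(1)$ is empty whp, and there is nothing to prove. Define $t'$ in the same way from $\cK'$ and $\mu'$. Whp there are $x\in\cK\cap\mathcal C$ and $x'\in\cK'\cap\mathcal C$ with
\[
 \|x\|_1\le t,\quad\|x'\|_1\le t',\quad \Psi(x,|x|,1)\ge-3t_0,\quad\Psi(x',|x'|,\mu')\ge-3t_0 .
\]

\emph{Using the spare norm.} Choose $\theta\ge0$ so that $v=x+x'+\theta w$ has norm $|x|+|x'|$. Then $\theta\ge\gamma$ and $\|v\|_1\le t+t'+\theta\sqrt n$. Superadditivity gives $\Psi(v,|v|,1+\mu'+c_0\theta)\ge-6t_0$. Define the convex functions
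\[
 \vartheta(u)=\max\{\gamma,(\|u\|_1-t-t')/\sqrt n\},\qquad \mu(u)=1+\mu'+c_0\vartheta(u).
\]
Since $\vartheta(v)\le\theta$, whp $\phi\le6t_0$ on $\mathcal X=\mathcal C\cap\{|u|\le2r_0\}$. By the second inequality in \eqref{eq:gordon}, whp some $\tilde u\in\mathcal C$ has $|(\mu(\tilde u)\one-\Gamma\tilde u)_+|\le7t_0$. Test \eqref{eq:dual} with $\tilde u$:
\[
 (1+\mu'+c_0\vartheta(\tilde u))\|\lambda_L\|_1\le t+t'+\vartheta(\tilde u)\sqrt n+7t_0|\lambda| .
\]
By Lemma~\ref{lem:dual}, $T-\|\lambda_L\|_1$ and $t_0|\lambda|$ are both $\lesssim n^{-4\delta}T$, and $c_0\|\lambda_L\|_1-\sqrt n\ge c_0T/2$ whp. The lemma follows with $c=c_0/2$.
\end{proof}

\subsection{Testing a fresh column}
\begin{proof}[Proof of Proposition~\ref{prop:key}]
Lemma~\ref{lem:dual} gives the order of $T$. For nonzero vectors write $\hat u=u/|u|$. The identity $(|u|+|u'|)^2-|u+u'|^2=|u||u'||\hat u-\hat u'|^2$ implies
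\begin{equation}\label{eq:gap}
 |u|+|u'|-|u+u'|\ge\tfrac14\min(|u|,|u'|)\,|\hat u-\hat u'|^2 .
\end{equation}

We first show that $|y|$ and $|y_*|$ exceed $r_1=n^{1/4-7\delta/4}$ whp. Take $\mu'=0$ and
\[
 \cK=\{|u|\le r_1,\ \|u\|_1\ge n^{5/8-\delta-\epsilon}\},\qquad
 \cK'=\{|u'|=r_1,\ \|u'\|_1\le n^{5/8-7\delta/4+\epsilon}\}.
\]
For such a pair, $|u||\hat u-\hat u'|\ge(\|u\|_1-\|u'\|_1)/\sqrt n\ge\frac12n^{1/8-\delta-\epsilon}$. By \eqref{eq:gap} we may take $\gamma=n^{-\delta/4-3\epsilon}$. Proposition~\ref{prop:tests} puts $u'=r_1z'/|z'|$ in $\cK'\cap\mathcal F(0)$. Both $y$ and $y_*$ lie in $\mathcal F(1)$ and have $\ell^1$ norm between $n^{5/8-\delta-\epsilon}$ and $T$. If either belonged to $\cK$, Lemma~\ref{lem:gain} would give $\|u'\|_1\gtrsim\gamma T\approx n^{5/8-5\delta/4-3\epsilon}$. This contradicts $u'\in\cK'$.

Next we transfer the spread of $y_*$ to $y$. Put $\tau=n^{-5/8-\delta-\epsilon}$. Take $\mu'=1$ and
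\[
 \cK=\{r_1\le|u|\le r_0,\ [\hat u]_{2\epsilon}\le\tau\},\qquad
 \cK'=\{r_1\le|u'|\le r_0,\ [\hat u']_\epsilon\ge2\tau\}.
\]
Here $\hat u$ and $\hat u'$ differ by at least $\tau$ in at least $\epsilon n/3$ coordinates. By \eqref{eq:gap} we may take $\gamma=n^{-15\delta/4-3\epsilon}$, which is much larger than $n^{-3.9\delta}$. Lemma~\ref{lem:dual} and the first step put $y_*$ in $\cK'$. If $y\in\cK$, Lemma~\ref{lem:gain} would give $\|y\|_1+\|y_*\|_1>2T$, which is false. Thus whp
\[
 |y|\ge n^{1/4-7\delta/4},\qquad M[y]_{2\epsilon}\ge M\tau r_1=n^{1/2+9\delta/4-\epsilon}.
\]

Consider the $\lceil(1-2\epsilon)n/2\rceil$ largest coordinates of $y$. If a fresh column has a spike on one of them, the density of that spike bounds the conditional probability of $|b\cdot y|<1$ by $1/(M[y]_{2\epsilon})$. Otherwise its Gaussian part bounds that probability by $1/|y|$. Hence
\[
 \Pp_b(|b\cdot y|<1)\le\frac1{M[y]_{2\epsilon}}+\frac{e^{-(1-2\epsilon)\rho n/2}}{|y|}\le2n^{-1/2-\delta/4+\epsilon}.
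\]
Since $\epsilon$ is arbitrary, the proposition follows.
\end{proof}

\section{A single law and the boundary of the construction}\label{sec:law}
We join the layers by a diagonal choice, as Zhou does to obtain slow convergence of the value \cite[Section 7.3]{Zhou}. At each stage the earlier layers form the bounded variable $\xi'$. This is the reason for allowing it in Theorem~\ref{thm:layer}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with $Y_0=\xi$ and $n_0=1$, and put $\delta_t=1/(100t)$. Suppose $Y_{t-1}$ is the sum of $\xi$ and an independent bounded symmetric variable. By \cite[Theorem 1.1]{Zhou}, we can choose $n_t'>n_{t-1}$ so that, with entries distributed as $Y_{t-1}$, the law of $(K_n-n/2)/\sqrt n$ at $n=n_t'$ is within $1/t$ of $N(0,1/8)$ in the L\'evy metric.

Apply Theorem~\ref{thm:layer} with $\delta=\delta_t$ and $\xi'=Y_{t-1}-\xi$. Its proof gives $\sqrt n\,\Theta\to0$ in probability. Choose $n_t>\max(n_t',2^t)$ so large that, at $n=n_t$,
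\[
 \Pp(\sqrt n\,\Theta>1/t)+\Pp\Bigl(\Bigl|\frac{\log|V_n|}{\log n}+\frac58\Bigr|>\frac1t\Bigr)\le\frac1t,
 \qquad \rho_t(n_t')^2\le2^{-t}.
\]
Here $\rho_t,M_t,s_t$ are the parameters and spike variable at this size. Set $Y_t=Y_{t-1}+M_ts_t$, with $s_t$ independent of the preceding variables.

For $1\le\alpha<8/7$,
\[
 \sum_t(\E|M_ts_t|^\alpha)^{1/\alpha}\le2\sum_tn_t^{7/8+5\delta_t-1/\alpha}\log n_t<\infty .
\]
So $Y=\xi+\sum_tM_ts_t$ is symmetric and has every absolute moment of order below $8/7$. Its independent Gaussian summand gives a strictly positive $C^\infty$ density.

Couple the boards layer by layer. At size $n_t'$ the boards for $Y$ and $Y_{t-1}$ agree except with probability $2^{1-t}$. This gives the Gaussian subsequence. At size $n_t$ the boards for $Y$ and $Y_t$ agree except with probability $2^{-t}$. Fresh rows or columns disagree with probability at most $2^{-t}/n_t$, so $\Theta$ changes by $o(n_t^{-1/2})$ on agreeing boards. Hence $\sqrt n\,\Theta\to0$ and $\log|V_n|/\log n\to-5/8$ in probability for $Y$ along $n_t$. Lemma~\ref{lem:score} and \eqref{eq:identity} give \eqref{eq:main} and the rectangular limit stated after the theorem.
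\end{proof}

The exponent $8/7$ comes from two requirements. A unit margin on the light columns costs about $n^{1/4}\sqrt N$, and a unit margin on the heavy columns costs at most about $n^{3/2}/M$. The proof needs the first cost to dominate, that is, $M\gg n^{5/4}/\sqrt N$. It also needs $|y|\gg N/\sqrt n$, whereas $|y|\lesssim n^{1/4}$. This forces $N\ll n^{3/4}$ and therefore $M\gg n^{7/8}$. A different construction would be needed to pass this exponent. We have not determined whether a finite moment of some order in $[8/7,2)$ restores the Gaussian support limit for all symmetric laws.

\begin{thebibliography}{99}
\bibitem{BR} A. Basak and M. Rudelson, Invertibility of sparse non-Hermitian matrices, \emph{Adv. Math.} 310 (2017), 426--483.
\bibitem{Bra} F. Brandl, The distribution of optimal strategies in symmetric zero-sum games, \emph{Games Econom. Behav.} 104 (2017); arXiv:1611.06845.
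\bibitem{CM} R. Cosson and L. Massouli\'e, The value of random zero-sum games, arXiv:2601.07759.
\bibitem{FM} W. G. Faris and R. S. Maier, The value of a random game: the advantage of rationality, \emph{Complex Systems} 1 (1987), 235--244.
\bibitem{Gor} Y. Gordon, Some inequalities for Gaussian processes and applications, \emph{Israel J. Math.} 50 (1985), 265--289.
\bibitem{GMM} V. Guruswami, P. Manohar and J. Mosheiff, $\ell_p$-spread and restricted isometry properties of sparse random matrices, arXiv:2108.13578.
\bibitem{Jon} J. Jonasson, On the optimal strategy in a random game, \emph{Electron. Commun. Probab.} 9 (2004), 132--139.
\bibitem{Rob} D. P. Roberts, Nash equilibria of Cauchy-random zero-sum and coordination matrix games, \emph{Internat. J. Game Theory} 34 (2006), 167--184.
\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-gaussian concentration, \emph{Electron. Commun. Probab.} 18 (2013), no.~82.
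\bibitem{TV} T. Tao and V. Vu, with an appendix by M. Krishnapur, Random matrices: universality of ESDs and the circular law, \emph{Ann. Probab.} 38 (2010), 2023--2065.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, The Gaussian min-max theorem in the presence of convexity, arXiv:1408.4837.
\bibitem{Wen} J. G. Wendel, A problem in geometric probability, \emph{Math. Scand.} 11 (1962), 109--111.
\bibitem{Zhou} H. Zhou, Equilibrium fluctuations and exact ties in random matrix games, arXiv:2611.38719.
\end{thebibliography}
\end{document}
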